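# Sharp Approximation of Up-concave Functions by Robust DR-submodular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A pointwise minimum of DR-submodular functions is up-concave, and algorithms for robust DR-submodular maximization rest on this fact. We study the converse: how well can an up-concave function be approximated by a minimum of DR-submodular functions? For non-negative monotone functions on $[0,1]^d$, exact representation fails in every dimension $d\ge2$, and the worst-case approximation factor converges to $e/(e-1)$ as $d\to\infty$. Minima of affine functions already attain this factor. Thus, in the worst case, arbitrarily many DR-submodular scenarios are asymptotically no more expressive than affine ones. For monotone functions with values in $[0,1]$, the worst-case additive error converges to $1/(2e)$. Without monotonicity no constant factor is possible: for large $d$ the worst-case factor lies between $d^{1/100}$ and $(d+1)^2$, and the lower bound holds for quadratic functions. The sharp lower bound comes from a spectral analogue of the coverage function, evaluated at a Gaussian rounding of a fractional point.

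**Keywords:** DR-submodular functions, up-concave functions, robust optimization, correlation gap, copositive matrices

## 1. Introduction

Robust DR-submodular maximization, where DR stands for diminishing returns, seeks a decision that performs well in the worst of several scenarios. Lian et al. (2024) consider the model

$$\max_{\mathbf x\in\mathcal X}\ \frac1N\sum_{t=1}^N\ \min_{i\in[M]}g_{i,t}(\mathbf x),\tag{1}$$

where $\mathcal X$ is convex and each $g_{i,t}$ is non-negative, monotone and DR-submodular. The objective need not be DR-submodular. It is, however, *up-concave*, that is, concave along non-negative directions. Lian et al. therefore design a zeroth-order algorithm for all Lipschitz, non-negative, monotone up-concave functions and then specialize it to (1).

This raises the question of how much larger the up-concave class really is. The usual examples of up-concave functions that are not DR-submodular are concave functions, sums of a concave and a DR-submodular function, and the objectives in (1). All of them are infima of DR-submodular functions. Since every continuous concave function is an infimum of affine functions, one may expect an analogous description here.

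> *Is every up-concave function an infimum of DR-submodular functions? If not, how far from one can it be?*

Let $\Gamma_d$ be the least $\Gamma$ with the following property: for every continuous, non-negative, monotone, up-concave $f$ on $[0,1]^d$, there is a family of DR-submodular functions $g_j$ such that

$$f(\mathbf x)\le\inf_j g_j(\mathbf x)\le\Gamma f(\mathbf x)\qquad\text{for all }\mathbf x\in[0,1]^d.\tag{2}$$

Define $\widetilde\Gamma_d$ in the same way, without requiring $f$ to be monotone. The family may be infinite, and its members need not be monotone or smooth.

A correlation-gap argument gives $\Gamma_d\le e/(e-1)$ using only affine $g_j$. Lower bounds are harder, for two reasons. First, the classical extremal example for the correlation gap, $1-\prod_i(1-x_i)$, is itself DR-submodular and satisfies (2) with $\Gamma=1$. Second, non-negative sums and minima preserve exact representability, so a hard instance cannot be assembled from the familiar examples by these operations.

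We use two techniques. The first rounds a fractional point to a vertex of the cube by thresholding a Gaussian vector whose covariance has low rank and non-negative entries. No DR-submodular function gains in expectation from this rounding, although the rounded vertex encodes a hidden direction. The second detects that direction through the eigenvalues of a second-moment matrix. Along non-negative directions, the convexity of the detector is controlled by the total mass of the direction, up to an error that a small separable regularizer absorbs.

### 1.1 Contributions

We prove the following results, which Table 1 compares with approximation by concave functions.

- For monotone functions, we determine the sharp constant (Theorem 10):
$$\frac e{e-1}-\mathcal O\Big(\frac{\ln\ln d}{\sqrt{\ln d}}\Big)\le\Gamma_d<\frac e{e-1}.$$
The lower bound holds for infinitely differentiable functions. The sharp additive constant is $1/(2e)$ (Corollary 11).

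- For non-monotone functions, we show that $\widetilde\Gamma_d=d^{\Theta(1)}$ (Theorem 14). The lower bound holds for quadratic functions.

- We show that $\Gamma_d=1$ only for $d=1$. An explicit planar example gives $\Gamma_2\ge385/384$ (Theorem 15).

| Non-negative up-concave $f$ | Infima of affine functions | Infima of DR-submodular functions (this paper) |
|---|---|---|
| monotone, $d=2$ | not exact | not exact |
| monotone, $d\to\infty$ | $e/(e-1)$ | $e/(e-1)$ |
| non-monotone, $d$ large | no finite factor | between $d^{1/100}$ and $(d+1)^2$ |

Table 1: Worst-case approximation factors. The middle column follows from the classical arguments and examples discussed in Subsection 1.2.

These results concern the expressive power of the robust model. They are not lower bounds on oracle complexity.

### 1.2 Related Work

**Robust and up-concave maximization.** DR-submodular functions are up-concave (Calinescu et al., 2011; Bian et al., 2017). Wilder (2018) uses the stability of up-concavity under minima to maximize a minimum of multilinear extensions. Lee et al. (2022) and Lian et al. (2024) develop non-smooth up-concave maximization with robust problems as the motivating case. Mitra et al. (2021) study sums of a DR-submodular and a concave function, and Pedramfar and Aggarwal (2026) study further relaxations of up-concavity. We are not aware of earlier work on (2).

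**Correlation gaps and concave majorants.** The factor $e/(e-1)$ between the concave closure and the multilinear extension of a monotone submodular function is due to Calinescu et al. (2007); see also Agrawal et al. (2012). Proposition 6 adapts this line of argument, and we claim no novelty for its constant. For smooth functions, the same constant can be read from the non-oblivious inequality of Zhang et al. (2022). Without monotonicity, the function $x_1(1-x_2)$ shows that concave majorants give no finite factor (Rubinstein and Singla, 2017). Du (2026) constructs tractable concave majorants of DR-submodular polynomials. Our lower bounds have to rule out all DR-submodular majorants as well.

**Copositivity and directional convexity.** A quadratic function is up-concave exactly when its negated Hessian is copositive. For $d\le4$, every copositive matrix is the sum of a positive semidefinite matrix and an entrywise non-negative one (Diananda, 1962). Exceptions exist for $d\ge5$ (Hall and Newman, 1963; Štrekelj and Zalar, 2025). They are natural candidates for a failure of exact representation, but they neither determine the factor in (2) nor apply in low dimension. Our planar example modifies a function on one component of a level set, a device familiar from directional convexity (Matoušek, 2001).

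**Probabilistic tools.** Lemma 3 follows from the supermodular form of Slepian's comparison (Slepian, 1962; Müller and Scarsini, 2000). Lemma 7 is in the spirit of the level-one inequality for small sets (O'Donnell, 2014). Lemma 12 uses the separation argument behind dense model theorems (Reingold et al., 2008; Gowers, 2010).

### 1.3 Organization

Section 2 contains definitions and probabilistic tools, with proofs in Appendix A. Section 3 proves the sharp bound for monotone functions. Section 4 treats non-monotone functions, and Section 5 gives the planar example. Section 6 concludes.

## 2. Preliminaries

### 2.1 Notations and Definitions

Let $Q_d=[0,1]^d$, let $\mathbf 1$ be the all-ones vector, and write $t_+=\max\{t,0\}$. Vector inequalities and the operations $\vee,\wedge$ are coordinate-wise. Monotone means non-decreasing, and $|\cdot|$ denotes the Euclidean norm. On $\mathbb R^d$ we also use

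$$\|\mathbf v\|_d=\Big(\frac1d\sum_{i=1}^dv_i^2\Big)^{1/2},\qquad \psi(\mathbf x)=\frac1d\sum_{i=1}^d(2x_i-x_i^2).$$

On $Q_d$, the function $\psi$ is monotone and satisfies $\psi(\mathbf x)\ge\|\mathbf x\|_d^2$ and $\psi(\alpha\mathbf 1)\le2\alpha$. Its second derivative in direction $\mathbf v$ is $-2\|\mathbf v\|_d^2$.

**Definition 1.** A continuous function $g$ on a box is *DR-submodular* if
$$g(\mathbf x+t\mathbf e_i)-g(\mathbf x)\ge g(\mathbf y+t\mathbf e_i)-g(\mathbf y)$$
whenever $\mathbf x\le\mathbf y$, $t\ge0$, and all four points lie in the box. A continuous function is *up-concave* if it is concave on every segment with endpoints $\mathbf x\le\mathbf y$.

A DR-submodular function is concave in each coordinate and satisfies $g(\mathbf x)+g(\mathbf y)\ge g(\mathbf x\vee\mathbf y)+g(\mathbf x\wedge\mathbf y)$ (Bian et al., 2017).

We work on the cube because a non-negative up-concave function on all of $\mathbb R^d$ is constant. A monotone up-concave $f$ on $Q_d$ extends to $\mathbb R^d_+$ by $\bar f(\mathbf x)=f(\mathbf x\wedge\mathbf 1)$. The extension is monotone and up-concave, since the map $\mathbf x\mapsto\mathbf x\wedge\mathbf 1$ preserves order and has concave coordinates.

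**Definition 2.** A *robust objective* is a real-valued pointwise infimum of DR-submodular functions. The *DR-submodular envelope* of a continuous function $f$ on a box is
$$f^\sharp(\mathbf x)=\inf\{g(\mathbf x):\ g\text{ is DR-submodular and }g\ge f\}.$$

The objective in (1) is a robust objective, because it equals the minimum of $\frac1N\sum_tg_{i_t,t}$ over $(i_1,\dots,i_N)\in[M]^N$. The envelope $f^\sharp$ is the smallest robust objective above $f$. Hence (2) can be satisfied if and only if $f^\sharp\le\Gamma f$.

The sequences $\Gamma_d$ and $\widetilde\Gamma_d$ are non-decreasing. Indeed, if a dummy variable is added to $f$, every DR-submodular majorant of the new function restricts on a face to a DR-submodular majorant of $f$.

### 2.2 Gaussian Threshold Rounding

Our high-dimensional lower bounds on $f^\sharp$ use the following comparison.

**Lemma 3.** *Let $(Z_1,\dots,Z_d)$ be a centered Gaussian vector with unit variances and non-negative covariances. Let $X_i=\mathbb 1\{Z_i\ge\theta_i\}$, where $\theta_i\in\mathbb R$. Then $\mathbb E\,g(\mathbf X)\le g(\mathbb E\mathbf X)$ for every DR-submodular $g$ on $Q_d$. Consequently, every continuous $f$ on $Q_d$ satisfies*
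$$f^\sharp(\mathbb E\mathbf X)\ge\mathbb E f(\mathbf X).$$

Given a threshold $\theta$, write
$$\alpha=\mathbb P(Z\ge\theta),\qquad\Lambda(\rho)=\mathbb P(Z\ge\theta,\ Z'\ge\theta),\tag{3}$$
where $Z,Z'$ are jointly Gaussian standard variables with correlation $\rho\in[-1,1]$.

**Lemma 4.** *For $\theta\ge3$, the following statements hold.*

*(i) $e^{-\theta^2/2}/(3\theta)\le\alpha\le e^{-\theta^2/2}$.*

*(ii) $\Lambda$ is non-decreasing, and $\Lambda(\rho)\le\alpha^2+\rho$ for $0\le\rho\le1/2$.*

*(iii) $\Lambda(1/3)\ge\alpha^{3/2+o(1)}$ as $\theta\to\infty$.*

### 2.3 Random Sign Vectors

We will label the coordinates of $Q_d$ by vectors in $\{-1,1\}^k$. For functions on $\{-1,1\}^k$, the inner product and the norm $\|\cdot\|_2$ refer to the uniform probability measure. The characters $\chi_J(\mathbf w)=\prod_{l\in J}w_l$ form an orthonormal basis. Let $\mathcal P_n$ be the span of the characters with $|J|\le n$, and let $D=\dim\mathcal P_n$.

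**Lemma 5.** *Let $\mathbf w_1,\dots,\mathbf w_d$ be independent and uniform on $\{-1,1\}^k$, and let $\gamma>0$.*

*(i) With probability at least $1-d^2e^{-\gamma^2k/2}$, we have $|\langle\mathbf w_i,\mathbf w_j\rangle|\le\gamma k$ for all $i\ne j$.*

*(ii) With probability at least $7/8$, every $p\in\mathcal P_n$ satisfies*
$$\frac1d\sum_{i=1}^dp_+(\mathbf w_i)^2\le\|p_+\|_2^2+\frac{64D}{\sqrt d}\|p\|_2^2.$$

## 3. The Sharp Factor for Monotone Up-concave Functions

### 3.1 Upper Bound based on Affine Majorants

Let $\beta_d=1-(1-\frac1{d+1})^{d+1}$. Note that $\beta_d>1-e^{-1}$.

**Proposition 6.** *Let $f$ be non-negative, monotone and up-concave on $Q_d$. There is an infimum $c$ of non-negative monotone affine functions such that $f\le c\le f/\beta_d$ and $c\le\max f$ on $Q_d$.*

**Proof** Let $\mathcal K$ be the convex hull of the graph of $f$, which is compact. For $\mathbf x\in\mathbb R^d_+$, put
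$$c(\mathbf x)=\max\{t:(\mathbf y,t)\in\mathcal K,\ \mathbf y\le\mathbf x\}.$$
This function is concave, upper semicontinuous and non-negative. It is therefore the infimum of its affine majorants on $\mathbb R^d_+$. Each such majorant is non-negative on the orthant, so its coefficients are non-negative. Clearly $f\le c\le\max f$ on $Q_d$.

Fix $\mathbf x\in Q_d$ and write $c(\mathbf x)=\sum_{j=1}^mp_jf(\mathbf y_j)$, where $(p_j)$ is a probability vector and $\sum_jp_j\mathbf y_j\le\mathbf x$. Optimizing the weights with their barycenter fixed is a linear program with $d+1$ equality constraints, so we may take $m=d+1$.

Let $\zeta_j$ be independent Bernoulli variables with means $p_j$. The function $\bar f(\sum_jt_j\mathbf y_j)$ is concave in each $t_j\ge0$. Hence
$$f(\mathbf x)\ge\bar f\Big(\sum_jp_j\mathbf y_j\Big)\ge\mathbb E\,\bar f\Big(\sum_j\zeta_j\mathbf y_j\Big)\ge\mathbb E\max_j\zeta_jf(\mathbf y_j).$$
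For $t\ge0$, let $s(t)=\sum_{j:f(\mathbf y_j)>t}p_j\in[0,1]$. The arithmetic-geometric mean inequality and concavity give
$$\mathbb P\Big(\max_j\zeta_jf(\mathbf y_j)>t\Big)\ge1-\Big(1-\frac{s(t)}m\Big)^m\ge\beta_d\,s(t).$$
Integrating over $t$ yields $f(\mathbf x)\ge\beta_dc(\mathbf x)$. ■

### 3.2 Lower Bound based on a Spectral Coverage Function

The model for our construction is $1-\det(I-S)$, a matrix version of $1-\prod_i(1-x_i)$. For positive semidefinite $S$ of trace one, it is close to $1-e^{-1}$ when all eigenvalues are small, and it equals $1$ when $S$ has rank one. We keep the contribution of the large eigenvalues and account for the rest through the total mass of $\mathbf x$.

Throughout this subsection, $\delta\in(0,1/10]$ is smaller than a suitable absolute constant. Set
$$R=1+\ln\frac1{3\delta},\qquad q=\Big\lceil\frac{2R}\delta\Big\rceil,\qquad\theta=\Big(\frac{2q}\delta\ln\frac3\delta\Big)^{1/2},\qquad T=(1+\delta)\theta^2.$$
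With $\alpha$ as in (3), set
$$k=\lceil\alpha^{-12}\rceil,\qquad\gamma=k^{-1/4},\qquad d=k^{10}.$$
We have $\theta\ge2/\delta$. By Lemma 4(i), $\alpha$ tends to zero faster than every power of $\delta$. In particular $k\ge q$. The same lemma gives
$$\ln d=\mathcal O(\theta^2)=\mathcal O\big(\delta^{-2}\ln^2(1/\delta)\big).\tag{4}$$

Apply Lemma 5 with $n=2$, so that $D\le k^2$. Since $k^{20}e^{-\sqrt k/2}\to0$, we can fix $\mathbf w_1,\dots,\mathbf w_d\in\{-1,1\}^k$ such that
$$|\langle\mathbf w_i,\mathbf w_j\rangle|\le\gamma k\quad(i\ne j),\qquad\frac1d\sum_ip_+(\mathbf w_i)^2\le\|p_+\|_2^2+\frac{64}{k^3}\|p\|_2^2\quad(p\in\mathcal P_2).\tag{5}$$
Define the linear maps
$$\mu(\mathbf x)=\frac1{\alpha d}\sum_{i=1}^dx_i,\qquad S(\mathbf x)=\frac1{\alpha dT}\sum_{i=1}^dx_i\mathbf w_i\mathbf w_i^\top.$$

The trace of $S(\mathbf v)$ is $k\mu(\mathbf v)/T$, which is much larger than $\mu(\mathbf v)$. The next lemma shows that the sum of its $q$ largest eigenvalues is nevertheless at most $\mu(\mathbf v)$ plus an error term.

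**Lemma 7.** *The following statements hold.*

*(i) For every $\mathbf v\ge\mathbf 0$ and every orthogonal projection $P$ on $\mathbb R^k$ of rank at most $q$,*
$$\operatorname{tr}(PS(\mathbf v))\le\mu(\mathbf v)+\delta\|\mathbf v\|_d/\sqrt\alpha.$$

*(ii) $\lambda_{\max}(S(\alpha\mathbf 1))\le\delta$.*

**Proof** (i) On $\{-1,1\}^k$, the function $p(\mathbf w)=|P\mathbf w|^2/T-1$ belongs to $\mathcal P_2$ and satisfies $|p|\le k$. Put $\tau=(1+\delta/2)/(1+\delta)$. Then $\tau\ge1/2$ and $1-\tau\ge\delta/3$.

Let $\mathbf w$ be uniform and let $\boldsymbol\xi$ be an independent standard Gaussian vector in $\mathbb R^k$. Using $\cosh t\le e^{t^2/2}$, we obtain
$$\mathbb E\,e^{\tau|P\mathbf w|^2/2}=\mathbb E\,e^{\sqrt\tau\langle\mathbf w,P\boldsymbol\xi\rangle}\le\mathbb E\,e^{\tau|P\boldsymbol\xi|^2/2}\le(1-\tau)^{-q/2}\le(3/\delta)^{q/2}=e^{\delta\theta^2/4}.$$
We have $s_+^2\le9e^{\tau s/2}$ for all real $s$, and $\tau T/2=\theta^2/2+\delta\theta^2/4$. By Lemma 4(i) and $\theta\ge2/\delta$,
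$$\|p_+\|_2^2\le\frac9{T^2}\,e^{\delta\theta^2/4-\tau T/2}\le\frac{9e^{-\theta^2/2}}{\theta^4}\le\frac{27\alpha}{\theta^3}\le\frac{\delta^2\alpha}2.$$
Thus (5) gives $\frac1d\sum_ip_+(\mathbf w_i)^2\le\delta^2\alpha/2+64/k\le\delta^2\alpha$. Since $\mathbf v\ge\mathbf 0$, the Cauchy–Schwarz inequality yields
$$\operatorname{tr}(PS(\mathbf v))-\mu(\mathbf v)=\frac1{\alpha d}\sum_iv_i\,p(\mathbf w_i)\le\frac1{\alpha d}\sum_iv_i\,p_+(\mathbf w_i)\le\frac{\delta\|\mathbf v\|_d}{\sqrt\alpha}.$$

(ii) For a unit vector $\mathbf u$, apply (5) to $p=\langle\cdot,\mathbf u\rangle$ and to $-p$, and add. This gives $\frac1d\sum_i\langle\mathbf w_i,\mathbf u\rangle^2\le2$. Hence $\mathbf u^\top S(\alpha\mathbf 1)\mathbf u\le2/T\le\delta$. ■

We next introduce two scalar functions. Let $\ell$ be the convolution of
$$t\mapsto\min\{1,\max\{\delta,\,1+2\delta-t\}\}$$
with an even smooth probability density supported in $[-\delta,\delta]$. Then $\ell:\mathbb R\to[\delta,1]$ is smooth, non-increasing and $1$-Lipschitz. Moreover, $\ell(t)=1$ for $t\le\delta$, and $\ell(t)\le1+2\delta-t$ for $t\le1$. Put
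$$r=1/\ell,\qquad\varphi(t)=\int_0^t(r(s)-1)\,ds.$$
The function $\varphi$ is non-decreasing and vanishes on $(-\infty,\delta]$. It satisfies
$$(1-\delta)+\varphi(1-\delta)\ge\int_0^{1-\delta}\frac{ds}{1+2\delta-s}=\ln\frac{1+2\delta}{3\delta}\ge R-1.\tag{6}$$

Let $\omega$ be a smooth non-increasing function that equals $1$ on $(-\infty,R-1]$ and $0$ on $[R,\infty)$. Put $h(t)=\int_0^te^{-(1+\delta)s}\omega(s)\,ds$. On $[0,\infty)$,
$$0\le h'\le1,\qquad h''\le-(1+\delta)h'.\tag{7}$$
The hard instance is
$$f_\delta(\mathbf x)=h(G(\mathbf x))+\frac\delta\alpha\psi(\mathbf x),\qquad\text{where}\quad G(\mathbf x)=\mu(\mathbf x)+\operatorname{tr}\varphi(S(\mathbf x)).\tag{8}$$

**Lemma 8.** *The function $f_\delta$ is infinitely differentiable, non-negative, monotone and up-concave on $Q_d$.*

**Proof** Non-negativity is immediate. Smoothness follows because $S\mapsto\operatorname{tr}\varphi(S)$ is smooth on symmetric matrices when $\varphi$ is smooth.

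Fix $\mathbf x\in Q_d$ and $\mathbf v\ge\mathbf 0$. Work in an orthonormal eigenbasis of $S(\mathbf x)$, with eigenvalues $\lambda_1,\dots,\lambda_k$. Write $V=S(\mathbf v)\succeq0$ and $r_i=r(\lambda_i)\ge1$. By the Daleckii–Krein formula (Bhatia, 1997, Section V.3), the first two derivatives of $G$ at $\mathbf x$ in direction $\mathbf v$ are
$$G'=\mu(\mathbf v)+\sum_i(r_i-1)V_{ii},\qquad G''=\sum_{i,j}r[\lambda_i,\lambda_j]\,V_{ij}^2.\tag{9}$$
Here $r[s,t]=(r(s)-r(t))/(s-t)$ for $s\ne t$, and $r[s,s]=r'(s)$. In particular $G'\ge0$, so $f_\delta$ is monotone.

The second term of (8) has second derivative $-2\delta\|\mathbf v\|_d^2/\alpha$. It therefore suffices to prove
$$(h\circ G)''\le2\delta\|\mathbf v\|_d^2/\alpha.\tag{10}$$
If $G(\mathbf x)\ge R$, the left side is zero. Assume from now on that $G(\mathbf x)<R$.

Then $\|\mathbf x\|_d^2/\alpha\le\mu(\mathbf x)<R$. By Lemma 7(i), the sum of the $q$ largest eigenvalues of $S(\mathbf x)$ is less than $R+\delta\sqrt R\le2R\le q\delta$. Hence the set
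$$\mathcal I=\{i:\lambda_i>\delta\}$$
has at most $q-1$ elements. For $j\notin\mathcal I$ we have $r_j=1$, and $r[\lambda_i,\lambda_j]=0$ when neither index is in $\mathcal I$. Since $1/r$ is $1$-Lipschitz, $r[\lambda_i,\lambda_j]\le r_ir_j$ for all $i,j$.

Let $a=\sum_{i\in\mathcal I}r_iV_{ii}$. Let $b\ge0$ be the largest eigenvalue of the principal submatrix of $V$ on the complement of $\mathcal I$. Positive semidefiniteness gives $V_{ij}^2\le V_{ii}V_{jj}$. It also gives $(\mathbf e_i^\top V\mathbf z)^2\le V_{ii}\,b$ for every unit vector $\mathbf z$ supported outside $\mathcal I$. Maximizing over $\mathbf z$, we get $\sum_{j\notin\mathcal I}V_{ij}^2\le V_{ii}\,b$. Therefore
$$G''\le\sum_{i,j\in\mathcal I}r_ir_jV_{ii}V_{jj}+2\sum_{i\in\mathcal I}r_iV_{ii}\,b=a^2+2ab\le(a+b)^2.\tag{11}$$

Now $\sum_{i\in\mathcal I}V_{ii}+b=\operatorname{tr}(PV)$, where $P$ projects onto the span of the basis vectors indexed by $\mathcal I$ and a top eigenvector of the complementary submatrix. The rank of $P$ is $|\mathcal I|+1\le q$. With $\eta=\delta\|\mathbf v\|_d/\sqrt\alpha$, Lemma 7(i) and (9) give
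$$a+b=\sum_{i\in\mathcal I}(r_i-1)V_{ii}+\operatorname{tr}(PV)\le G'+\eta.$$
By (11) and Young's inequality, $G''\le(1+\delta)(G')^2+(1+1/\delta)\eta^2$. Finally, (7) yields
$$(h\circ G)''=h''(G)(G')^2+h'(G)G''\le h'(G)\big(G''-(1+\delta)(G')^2\big)\le\frac2\delta\eta^2.$$
This is (10). ■

The next lemma compares the value of $f_\delta$ at $\alpha\mathbf 1$ with its value after rounding.

**Lemma 9.** *We have $f_\delta(\alpha\mathbf 1)\le1-e^{-1}+2\delta$. There is a random vector $\mathbf X$ of the form in Lemma 3 such that*
$$\mathbb E\mathbf X=\alpha\mathbf 1,\qquad\mathbb P\big(f_\delta(\mathbf X)\ge1-4\delta\big)\ge1-\delta.$$

**Proof** Lemma 7(ii) gives $G(\alpha\mathbf 1)=1$. The first claim follows from $h(1)\le1-e^{-1}$ and $\psi(\alpha\mathbf 1)\le2\alpha$.

Let $\boldsymbol\xi\in\mathbb R^k$ and $\xi_0\in\mathbb R$ be independent standard Gaussians, and set
$$Z_i=\sqrt{\frac{1-\gamma}k}\,\langle\mathbf w_i,\boldsymbol\xi\rangle+\sqrt\gamma\,\xi_0,\qquad X_i=\mathbb 1\{Z_i\ge\theta\}.$$
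Each $Z_i$ has unit variance. By (5), the covariance $(1-\gamma)\langle\mathbf w_i,\mathbf w_j\rangle/k+\gamma$ lies in $[0,2\gamma]$ for $i\ne j$. Thus $\mathbf X$ has the required form and mean. Moreover, $\mathbb E\mu(\mathbf X)=1$. Lemma 4(ii) and $\gamma\le\alpha^3$ give
$$\operatorname{Var}\mu(\mathbf X)\le\alpha^{-2}(1/d+2\gamma)\le3\alpha.$$

Put $\kappa=\delta^2/4$ and consider the event
$$\mu(\mathbf X)\ge1-\kappa,\qquad|\boldsymbol\xi|^2\le\frac k{1-\kappa},\qquad\sqrt\gamma\,\xi_0\le\kappa.$$
By Chebyshev's inequality, it fails with probability at most $(3\alpha+2/k+\gamma)/\kappa^2\le\delta$.

On this event, $X_i=1$ implies $\langle\mathbf w_i,\boldsymbol\xi\rangle/\sqrt k\ge\theta-\kappa\ge(1-\kappa)\theta$. Writing $\mathbf u=\boldsymbol\xi/|\boldsymbol\xi|$, we get $\langle\mathbf w_i,\mathbf u\rangle^2\ge(1-\kappa)^3\theta^2$ for every such $i$. It follows that
$$\lambda_{\max}(S(\mathbf X))\ge\mathbf u^\top S(\mathbf X)\mathbf u\ge\frac{(1-\kappa)^4}{1+\delta}\ge\frac{1-\delta^2}{1+\delta}=1-\delta.$$
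By (6), $G(\mathbf X)\ge(1-\delta)+\varphi(1-\delta)\ge R-1$. Hence
$$f_\delta(\mathbf X)\ge h(R-1)=\frac{1-(3\delta)^{1+\delta}}{1+\delta}\ge\frac{1-3\delta}{1+\delta}\ge1-4\delta.\qquad■$$

We can now prove the main theorem, in which $d$ again denotes an arbitrary dimension.

**Theorem 10.** *For every $d$, we have $\Gamma_d\le1/\beta_d<e/(e-1)$. As $d\to\infty$,*
$$\Gamma_d\ge\frac e{e-1}-\mathcal O\Big(\frac{\ln\ln d}{\sqrt{\ln d}}\Big),$$
*and this lower bound holds for infinitely differentiable functions. In particular, $\Gamma_d\to e/(e-1)$.*

**Proof** Affine functions are DR-submodular, so Proposition 6 gives the upper bound. By Lemma 8, $f_\delta$ is admissible in the definition of $\Gamma_d$. Lemmas 3 and 9 give
$$\frac{f_\delta^\sharp(\alpha\mathbf 1)}{f_\delta(\alpha\mathbf 1)}\ge\frac{1-5\delta}{1-e^{-1}+2\delta}=\frac e{e-1}-\mathcal O(\delta).$$
Given a large $d$, take $\delta=C\ln\ln d/\sqrt{\ln d}$ with a sufficiently large absolute constant $C$. By (4), $f_\delta$ has at most $d$ variables. Adding dummy variables finishes the proof. ■

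**Corollary 11.** *Let*
$$\Delta_d=\sup_f\ \inf_g\ \sup_{\mathbf x\in Q_d}|f(\mathbf x)-g(\mathbf x)|,$$
*where $f:Q_d\to[0,1]$ ranges over monotone up-concave functions and $g$ over robust objectives. Then $\Delta_d\le1/(2e)$ for all $d$, and $\Delta_d\to1/(2e)$.*

**Proof** In Proposition 6 we have $0\le c-f\le(1-\beta_d)c\le1/e$. Taking $g=c-1/(2e)$ gives the upper bound.

For the lower bound, take $f=\min\{f_\delta,1\}$, with dummy variables if needed. This function is monotone and up-concave. Lemmas 3 and 9 give $f^\sharp(\alpha\mathbf 1)-f(\alpha\mathbf 1)\ge e^{-1}-7\delta$. If a robust objective $g$ satisfies $|f-g|\le t$, then $f^\sharp\le g+t\le f+2t$. Hence $2t\ge e^{-1}-7\delta$, and we let $\delta\to0$. ■

## 4. A Polynomial Gap for Non-monotone Up-concave Functions

Without monotonicity, a much larger gap occurs already for quadratic functions. We construct a bilinear form that is almost non-negative on non-negative vectors and is large when its two arguments encode the same hidden direction.

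Let $n$ be a sufficiently large integer. In this section we set
$$\alpha=2^{-n},\qquad k=10^4n,\qquad\gamma=\frac1{10},\qquad D=\dim\mathcal P_n,\qquad d=10^7D^2\alpha^{-4},$$
and choose $\theta$ according to (3). The instance will have $2d$ variables. Since $D\le(ek/n)^n$ and $\ln(4\cdot10^4e)<11.6$,
$$2d\le2\cdot10^7\,(4\cdot10^4e)^{2n}\le e^{24n}.\tag{12}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal P_n$. Let $U$ be the noise operator defined by $U\chi_J=2^{-|J|}\chi_J$. Then
$$\langle u,Uu'\rangle=\mathbb E[u(\mathbf w)u'(\mathbf w')],\qquad\|U\|\le1,\qquad\|U-U\Pi\|\le\alpha/2,\tag{13}$$
where $\mathbf w$ is uniform and $\mathbf w'$ is obtained by flipping each sign of $\mathbf w$ independently with probability $1/4$. Define
$$K(\mathbf w,\mathbf w')=\sum_{|J|\le n}2^{-|J|}\chi_J(\mathbf w)\chi_J(\mathbf w'),\qquad\rho(\mathbf w,\mathbf w')=(1-\gamma)\frac{\langle\mathbf w,\mathbf w'\rangle}k-\gamma.$$
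Thus $K$ is the kernel of $U\Pi$, and $|K|\le D$.

**Lemma 12.** *There are $2d$ vectors $\mathbf w_1,\dots,\mathbf w_d,\mathbf w'_1,\dots,\mathbf w'_d\in\{-1,1\}^k$ with the following properties.*

*(i) The inner product of any two distinct members of this list has absolute value at most $\gamma k$.*

*(ii) The bilinear form $B(\mathbf v,\mathbf v')=d^{-2}\sum_{i,j}v_iv'_jK(\mathbf w_i,\mathbf w'_j)$ satisfies*
$$-\alpha\|\mathbf v\|_d\|\mathbf v'\|_d\le B(\mathbf v,\mathbf v')\le2\|\mathbf v\|_d\|\mathbf v'\|_d\qquad\text{for all }\mathbf v,\mathbf v'\ge\mathbf 0.$$

*(iii) The quantity $H=d^{-2}\sum_{i,j}K(\mathbf w_i,\mathbf w'_j)\,\Lambda(\rho(\mathbf w_i,\mathbf w'_j))$ is at least $\frac12\Lambda(1/3)-2\alpha^2$.*

**Proof** Choose all $2d$ vectors independently and uniformly. By Lemma 5(i) and (12), property (i) fails with probability at most $e^{48n-50n}=e^{-2n}$.

We have $64D/\sqrt d\le\alpha^2/36$. By Lemma 5(ii), with probability at least $3/4$, the bound
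$$\Big(\frac1d\sum_ip_+(\mathbf w_i)^2\Big)^{1/2}\le\|p_+\|_2+\frac\alpha6\|p\|_2\qquad(p\in\mathcal P_n)\tag{14}$$
holds both for the $\mathbf w_i$ and for the $\mathbf w'_i$. We show that this implies (ii).

By homogeneity, assume $\|\mathbf v\|_d=\|\mathbf v'\|_d=1$. Define $\hat v\in\mathcal P_n$ by $\langle\hat v,p\rangle=\frac1d\sum_iv_ip(\mathbf w_i)$ for all $p\in\mathcal P_n$. Define $\hat v'$ in the same way from $\mathbf v'$ and the $\mathbf w'_i$. Then $B(\mathbf v,\mathbf v')=\langle\hat v,U\hat v'\rangle$.

The compact convex set $\mathcal C=\{\Pi u:u\ge0,\ \|u\|_2\le1\}\subseteq\mathcal P_n$ has support function $p\mapsto\|p_+\|_2$. Since $\mathbf v\ge\mathbf 0$, the Cauchy–Schwarz inequality and (14) give
$$\operatorname{dist}(\hat v,\mathcal C)=\max_{p\in\mathcal P_n,\ \|p\|_2\le1}\big(\langle\hat v,p\rangle-\|p_+\|_2\big)\le\alpha/6.$$
The same holds for $\hat v'$. Let $\Pi u$ and $\Pi u'$ be the corresponding nearest points of $\mathcal C$, where $u,u'\ge0$ have norm at most one. By (13),
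$$|B(\mathbf v,\mathbf v')-\langle u,Uu'\rangle|\le2\cdot\frac\alpha6+\frac{\alpha^2}{36}+\frac\alpha2\le\alpha.$$
Since $0\le\langle u,Uu'\rangle\le1$, property (ii) follows.

For (iii), take standard Gaussians $\boldsymbol\xi\in\mathbb R^k$ and $\xi_0\in\mathbb R$, independent of each other and of the sample. Define two random functions on $\{-1,1\}^k$ by
$$a^\pm(\mathbf w)=\mathbb 1\Big\{\sqrt{\tfrac{1-\gamma}k}\,\langle\mathbf w,\boldsymbol\xi\rangle\pm\sqrt\gamma\,\xi_0\ge\theta\Big\}.$$
For fixed $\mathbf w,\mathbf w'$,
$$\mathbb E\,a^\pm(\mathbf w)=\alpha,\qquad\mathbb E[a^+(\mathbf w)a^-(\mathbf w')]=\Lambda(\rho(\mathbf w,\mathbf w')).\tag{15}$$
In particular, $\mathbb E\|a^\pm\|_2^2=\alpha$. Averaging over the sample and using (13), we obtain
$$\mathbb EH=\mathbb E\langle a^+,U\Pi a^-\rangle\ge\mathbb E\langle a^+,Ua^-\rangle-\alpha^2/2.$$
The last expectation is the mean of $\Lambda(\rho(\mathbf w,\mathbf w'))$ over the correlated pair in (13). For that pair, $\rho(\mathbf w,\mathbf w')$ converges in probability to $0.9\cdot0.5-0.1=0.35>1/3$ as $k\to\infty$. By Lemma 4(ii), the mean is at least $\frac12\Lambda(1/3)$ for large $n$.

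The terms in the sum defining $H$ are bounded in absolute value by $D$. Two of them are independent unless they share $i$ or $j$, so $\operatorname{Var}H\le2D^2/d$. Chebyshev's inequality gives $H\ge\mathbb EH-\alpha^2$ except with probability at most $2\cdot10^{-7}$. The three failure probabilities sum to less than one. ■

Fix vectors as in Lemma 12. For $(\mathbf x,\mathbf y)\in Q_{2d}$, define
$$\tilde f(\mathbf x,\mathbf y)=B(\mathbf x,\mathbf 1-\mathbf y)+\frac\alpha2\big(\psi(\mathbf x)+\psi(\mathbf 1-\mathbf y)\big).$$

**Lemma 13.** *The quadratic function $\tilde f$ is non-negative and up-concave. At $\mathbf z=(\alpha\mathbf 1,(1-\alpha)\mathbf 1)$,*
$$\tilde f(\mathbf z)\le4\alpha^2,\qquad\tilde f^\sharp(\mathbf z)\ge\alpha^{3/2+o(1)}\quad\text{as }n\to\infty.$$

**Proof** Lemma 12(ii) and $\psi(\mathbf x)\ge\|\mathbf x\|_d^2$ give
$$\tilde f(\mathbf x,\mathbf y)\ge\frac\alpha2\big(\|\mathbf x\|_d-\|\mathbf 1-\mathbf y\|_d\big)^2\ge0.$$
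The second derivative in a direction $(\mathbf v,\mathbf v')\ge\mathbf 0$ is
$$-2B(\mathbf v,\mathbf v')-\alpha\big(\|\mathbf v\|_d^2+\|\mathbf v'\|_d^2\big)\le-\alpha\big(\|\mathbf v\|_d-\|\mathbf v'\|_d\big)^2\le0.$$
The upper bound in Lemma 12(ii) gives $\tilde f(\mathbf z)\le2\alpha^2+2\alpha^2$.

Let $X_i=a^+(\mathbf w_i)$ and $Y_j=1-a^-(\mathbf w'_j)$. Almost surely, these variables are obtained by thresholding
$$\sqrt{\tfrac{1-\gamma}k}\,\langle\mathbf w_i,\boldsymbol\xi\rangle+\sqrt\gamma\,\xi_0\qquad\text{and}\qquad-\sqrt{\tfrac{1-\gamma}k}\,\langle\mathbf w'_j,\boldsymbol\xi\rangle+\sqrt\gamma\,\xi_0$$
at $\theta$ and $-\theta$, respectively. By Lemma 12(i), all covariances of these $2d$ standard Gaussians are at least $\gamma-(1-\gamma)\gamma\ge0$. The mean of $(\mathbf X,\mathbf Y)$ is $\mathbf z$. Lemma 3 and (15) therefore give
$$\tilde f^\sharp(\mathbf z)\ge\mathbb E\tilde f(\mathbf X,\mathbf Y)\ge\mathbb E\,B(\mathbf X,\mathbf 1-\mathbf Y)=H.$$
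Lemma 12(iii) and Lemma 4(iii) finish the proof. ■

**Theorem 14.** *For every dimension $d$, we have $\widetilde\Gamma_d\le(d+1)^2$. For all sufficiently large $d$, we have $\widetilde\Gamma_d\ge d^{1/100}$, and this lower bound holds for quadratic functions.*

**Proof** Given a large dimension $d$, take $n=\lfloor(\ln d)/24\rfloor$. By (12), the function $\tilde f$ has at most $d$ variables. Lemma 13 gives
$$\widetilde\Gamma_d\ge2^{n/2-o(n)}=d^{(\ln2)/48-o(1)}\ge d^{1/100}.$$

For the upper bound, let $f\ge0$ be up-concave, and fix $\mathbf x\in(0,1)^d$. For $\mathbf y\in Q_d$, put
$$\mathbf z=\mathbf x\vee\mathbf y,\qquad s=1+\sum_i\frac{y_i}{x_i},\qquad t=1+\sum_i\frac{1-y_i}{1-x_i}.$$
If $s>1$, the point $\mathbf x^-=\mathbf x-(\mathbf z-\mathbf x)/(s-1)$ lies in $Q_d$, and $\mathbf x^-\le\mathbf z$. Since $\mathbf x=\frac1s\mathbf z+(1-\frac1s)\mathbf x^-$, up-concavity and non-negativity give $f(\mathbf z)\le sf(\mathbf x)$. If $s=1$, this holds because $\mathbf z=\mathbf x$.

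Likewise, if $t>1$, the point $\mathbf z^+=\mathbf z+(\mathbf z-\mathbf y)/(t-1)$ lies in $Q_d$, and $\mathbf z^+\ge\mathbf y$. Since $\mathbf z=\frac1t\mathbf y+(1-\frac1t)\mathbf z^+$, we get $f(\mathbf y)\le tf(\mathbf z)$. If $t=1$, this holds because $\mathbf y=\mathbf z$. Thus
$$f(\mathbf y)\le f(\mathbf x)\Big(1+\sum_i\frac{y_i}{x_i}\Big)\Big(1+\sum_i\frac{1-y_i}{1-x_i}\Big).$$
As a function of $\mathbf y$, the right side has an entrywise non-positive Hessian, so it is a DR-submodular majorant of $f$. Evaluating it at $\mathbf x$ gives $f^\sharp(\mathbf x)\le(d+1)^2f(\mathbf x)$.

For a boundary point $\mathbf x$, let $\mathbf x_\epsilon=(1-\epsilon)\mathbf x+\frac\epsilon2\mathbf 1$. The function $f^\sharp$ is non-negative and concave in each coordinate, so
$$(1-\epsilon)^df^\sharp(\mathbf x)\le f^\sharp(\mathbf x_\epsilon)\le(d+1)^2f(\mathbf x_\epsilon).$$
Let $\epsilon\to0$ and use the continuity of $f$. ■

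## 5. Failure of Exact Representation in the Plane

By the theorem of Diananda (1962), every up-concave quadratic in at most four variables is the sum of a DR-submodular function and a concave function. It is therefore a robust objective. This might suggest that exact representation holds up to dimension four, but it already fails in dimension two.

**Theorem 15.** *We have $\Gamma_1=1$, and $\Gamma_d\ge385/384$ for every $d\ge2$.*

**Proof** In one variable, DR-submodularity and up-concavity both mean concavity. For the second claim, it suffices to give an example on the box $[-1,\frac32]^2$, which can be rescaled to $Q_2$. Define
$$m(s,t)=\min\{s(1-t),\,t(1-s)\},\qquad u(s,t)=\begin{cases}0,&(s,t)\in(0,1)^2,\\ m(s,t),&\text{otherwise.}\end{cases}$$
The function $m$ is a minimum of two DR-submodular functions, so it is up-concave. It vanishes on the boundary of the unit square, so $u$ is continuous.

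The set $\{m>0\}$ is the union of $(0,1)^2$, $\{s>1,t<0\}$ and $\{s<0,t>1\}$. No point of the first set is comparable with a point of the other two. Consider a line with a non-negative direction. If it meets $(0,1)^2$, then $u=\min\{m,0\}$ on the whole line. Otherwise $u=m$ on the whole line. In both cases $u$ is concave on the line, so $u$ is up-concave.

On $[-1,\frac32]^2$, all partial derivatives of the three polynomial pieces of $u$ are at least $-\frac32$. Hence
$$f(s,t)=u(s,t)+2s+2t+6$$
is monotone and up-concave. It is non-negative because $f(-1,-1)=0$.

Let $g\ge f$ be DR-submodular. Concavity in each coordinate gives
$$\begin{aligned}
4g(\tfrac12,\tfrac12)&\ge g(0,0)+g(1,1)+g(0,1)+g(1,0),\\
3g(0,1)&\ge g(0,0)+2g(0,\tfrac32)\ge g(0,0)+g(-1,\tfrac32)+g(1,\tfrac32),\\
3g(1,0)&\ge g(0,0)+2g(\tfrac32,0)\ge g(0,0)+g(\tfrac32,-1)+g(\tfrac32,1).
\end{aligned}$$
Submodularity gives $g(1,\frac32)+g(\frac32,1)\ge g(1,1)+g(\frac32,\frac32)$. Combining these inequalities and then using $g\ge f$, we obtain
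$$\begin{aligned}
12\,g(\tfrac12,\tfrac12)&\ge5g(0,0)+4g(1,1)+g(\tfrac32,\tfrac32)+g(-1,\tfrac32)+g(\tfrac32,-1)\\
&\ge30+40+\tfrac{45}4+\tfrac{15}2+\tfrac{15}2=\tfrac{385}4.
\end{aligned}$$
Since $f(\frac12,\frac12)=8$, it follows that $f^\sharp(\frac12,\frac12)\ge\frac{385}{384}f(\frac12,\frac12)$. ■

## 6. Conclusion

Up-concave functions form a strictly larger class than continuous robust DR-submodular objectives in every dimension above one. For monotone functions, the gap is asymptotically as large as the correlation-gap bound permits. Algorithms for up-concave maximization therefore cover smooth objectives that no model of the form (1) approximates within a fixed factor below $e/(e-1)$, whatever the values of $M$ and $N$. For non-monotone functions, the gap is polynomial in the dimension. We have not determined the exact value of $\Gamma_2$, the true rate of convergence of $\Gamma_d$, or the exponent of $\widetilde\Gamma_d$.

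## Appendix A. Proofs of Lemmas in Section 2

### A.1 Proof of Lemma 3

Let $\hat g$ be the multilinear function that agrees with $g$ on $\{0,1\}^d$. Submodularity gives $\partial_i\partial_j\hat g\le0$ on $Q_d$, and concavity in each coordinate gives $\hat g\le g$. For $L>0$, put
$$\sigma(t)=(1+e^{-Lt})^{-1},\qquad\Psi(\mathbf z)=\hat g\big(\sigma(z_1-\theta_1),\dots,\sigma(z_d-\theta_d)\big).$$
The function $\Psi$ has bounded derivatives, and $\partial_i\partial_j\Psi\le0$ for $i\ne j$.

Let $\mathbf Z'$ be a standard Gaussian vector independent of $\mathbf Z$, and put $\mathbf Z(t)=\sqrt t\,\mathbf Z+\sqrt{1-t}\,\mathbf Z'$. Gaussian integration by parts gives, for $0<t<1$,
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\Psi(\mathbf Z(t))=\frac12\sum_{i\ne j}\mathbb E[Z_iZ_j]\;\mathbb E\,\partial_i\partial_j\Psi(\mathbf Z(t))\le0.$$
Hence $\mathbb E\Psi(\mathbf Z)\le\mathbb E\Psi(\mathbf Z')$. Let $L\to\infty$. Dominated convergence and the independence of the coordinates of $\mathbf Z'$ yield
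$$\mathbb E\,g(\mathbf X)\le\hat g(\mathbb E\mathbf X)\le g(\mathbb E\mathbf X).$$
If $g\ge f$, then $g(\mathbb E\mathbf X)\ge\mathbb Ef(\mathbf X)$. Taking the infimum over $g$ proves the last claim. ■

### A.2 Proof of Lemma 4

(i) The upper bound is the Chernoff bound. The lower bound follows from Mills' inequality $\alpha\ge\frac\theta{1+\theta^2}(2\pi)^{-1/2}e^{-\theta^2/2}$ and $\theta\ge3$.

(ii) The function $\Lambda$ is continuous on $[-1,1]$. For $|\rho|<1$, its derivative is the joint density of $(Z,Z')$ at $(\theta,\theta)$ (Plackett, 1954). This density is positive and at most $(2\pi\sqrt{1-\rho^2})^{-1}$, which is less than $1$ for $0\le\rho\le1/2$. Finally, $\Lambda(0)=\alpha^2$.

(iii) For $\rho=1/3$, the joint density at $(s,t)$ is at least
$$(2\pi)^{-1}\exp\big(-\tfrac9{16}(s^2+t^2-\tfrac23st)\big).$$
On $[\theta,\theta+1]^2$, the quadratic form in the exponent is increasing in both variables. Hence $\Lambda(1/3)\ge(2\pi)^{-1}e^{-3(\theta+1)^2/4}$. By (i), the right side is $\alpha^{3/2+o(1)}$. ■

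### A.3 Proof of Lemma 5

(i) For $i\ne j$, the inner product $\langle\mathbf w_i,\mathbf w_j\rangle$ is a sum of $k$ independent uniform signs. Apply Hoeffding's inequality and a union bound.

(ii) By homogeneity, it suffices to consider the unit ball $\mathcal B$ of $\mathcal P_n$. Every $p\in\mathcal B$ satisfies $|p|\le\sqrt D$. Thus $p_+^2=\Phi(p)$, where $\Phi(t)=\min\{t_+,\sqrt D\}^2$ is $2\sqrt D$-Lipschitz and $\Phi(0)=0$.

Let $\varepsilon_i$ be independent uniform signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$\mathbb E\sup_{\mathbf a\in A}\Big|\sum_i\varepsilon_i\Phi(a_i)\Big|\le2L\;\mathbb E\sup_{\mathbf a\in A}\Big|\sum_i\varepsilon_ia_i\Big|$$
for every bounded $A\subseteq\mathbb R^d$ and every $L$-Lipschitz $\Phi$ with $\Phi(0)=0$. Symmetrization followed by this inequality gives
$$\begin{aligned}
\mathbb E\sup_{p\in\mathcal B}\Big|\frac1d\sum_ip_+(\mathbf w_i)^2-\|p_+\|_2^2\Big|
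&\le8\sqrt D\;\mathbb E\sup_{p\in\mathcal B}\Big|\frac1d\sum_i\varepsilon_ip(\mathbf w_i)\Big|\\
&=8\sqrt D\;\mathbb E\Big(\sum_{|J|\le n}\Big(\frac1d\sum_i\varepsilon_i\chi_J(\mathbf w_i)\Big)^2\Big)^{1/2}\le\frac{8D}{\sqrt d}.
\end{aligned}$$
Markov's inequality proves the claim. ■
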